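\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,enumitem,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\PACE}{\textnormal{\textsc{PACE}}\xspace}
\newcommand{\OPT}{\textnormal{\textsc{OPT}}\xspace}
\newcommand{\Balance}{\textnormal{\textsc{Balance}}\xspace}
\newcommand{\Fill}{\textnormal{\textsc{Fill}}\xspace}
\newcommand{\Nom}{\mathrm{Nom}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\hN}{\widehat N}

\title{Contention Resolution with a Fast-but-Fickle Channel\\ under Dynamic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biswas, Chaudhary, Hasan, and Young recently studied contention resolution over a reliable slow channel and a channel that is $\rho$ times faster but subject to evictions. Their packets all start together, and they left dynamic arrivals open. We let an adversary choose both the evictions and the arrival times of up to $n$ anonymous packets that have no global clock.

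We present \textsc{Paced Admission by Counting Exactly} (\PACE). It uses a constant number of subchannels on each channel, with ternary feedback from all of them. It assumes that $\rho=\Omega(\log n)$ and that every availability interval contains two full slots, and it takes a tolerance $\beta$ between $\Theta(\rho\log n)$ and $\rho^2$. With high probability, its average latency is within an additive $O(\beta)$ of the offline optimum. Every monotone symmetric norm of its latencies is within a factor of $2$ of optimal, up to $O(\beta)$ per packet. Its switching cost is $O(\beta+\sqrt n)$ times that of \emph{any} offline schedule that never falls more than $\beta$ packets behind the optimum. For $\beta\le\sqrt n$ this ratio is optimal.

We also prove that tolerance $\rho\log n$ is a threshold. For $\rho\le n^{1/2-\delta}$ and $\rho\le\beta\le\varepsilon\rho\log n$, with $\varepsilon$ a small enough constant, every algorithm that stays within $O(\beta)$ packets of the optimum has a switching-cost ratio polynomially larger than $\sqrt n$. If the additive latency must be a small constant times $\rho$, the ratio is $\Omega(n)$.
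\end{abstract}

\noindent\textbf{Keywords:} Contention resolution, dynamic arrivals, online algorithms, resource augmentation, switching cost.

\section{Introduction}

Shared spectrum offers a secondary user a great deal of capacity, which can be withdrawn without notice. Biswas, Chaudhary, Hasan, and Young~\cite{bchy} captured this in a contention-resolution problem with two channels. The slow channel is always present. The fast channel is $\rho$ times faster, but an incumbent may evict its users, and moving packets between the channels has a cost. For $n$ packets that start together and $\Omega(\log n)\le\rho\le O(\sqrt n)$, their algorithm RACE has constant-competitive expected latency and switching-cost ratio $O(\sqrt n)$. They show that $\sqrt n$ cannot be improved in the worst case, and they pose dynamic arrivals as a direction for future work.

Arrivals raise two obstacles that a single batch does not. The first is \emph{reaction time}. A new packet cannot tell whether it is one of $\rho$ packets, which should all take the fast channel at once, or one of $n$, which should not. The second is \emph{memory}. The offline optimum may carry a large backlog for a long time, and this backlog lets it move packets in large, cheap batches. An online algorithm that uses its extra capacity to clear the backlog also erases the evidence that it existed. It must then admit later packets in small, expensive batches.

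We show that the first obstacle costs $\Theta(\log n)$ slots of reaction time, and that the second can be overcome by counting deliveries exactly.\medskip

\noindent{\bf Our Problem Statement.} Packets arrive on the slow channel at adversarial times, and the fast channel is evicted at adversarial times. We want a decentralized algorithm that stays close to the offline optimum at every moment, and whose switching cost is competitive with that of every offline schedule that does the same.

\subsection{Model}

Time is divided into \defn{slots} $[t,t+1)$ for $t=0,1,\ldots$. At most $n\ge2$ packets arrive, at integer times, on the slow channel. Packets are anonymous and have private random coins. They have no global clock and hear nothing that happened before they arrived. Logarithms are base $2$.\medskip

\noindent{\bf Communication Channels.} The slow channel offers one transmission opportunity per slot. The fast channel divides each slot into $\rho$ \defn{mini-slots} and offers one opportunity in each. A packet is attached to one channel at a time. It may enter the fast channel only at a slot boundary. It may leave at any time, and can then act on the slow channel from the next boundary.

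The online algorithm has $\lambda=O(1)$ \defn{subchannels} on each channel. In each opportunity, a packet transmits on at most one subchannel and receives ternary feedback (empty, success, or collision) from every subchannel of its channel. There are no control messages: a packet that transmits alone is \defn{delivered} and terminates, whatever its reason for transmitting.\medskip

\noindent{\bf Evictions.} The fast channel is unavailable during eviction periods, which consist of whole mini-slots. When one begins, all packets on the fast channel return to the slow channel. Let $c_t$ be the number of consecutive available mini-slots at the beginning of slot $t$. The slot is \defn{open} if $c_t>0$, \defn{full} if $c_t=\rho$, and \defn{partial} if it is open but not full. At time $t$, packets see whether slot $t$ is open, but they do not see $c_t$.

An \defn{iteration} is a maximal interval of availability, and an open slot belongs to the iteration containing its first mini-slot. We assume that every iteration contains at least two full slots. The adversary may choose arrivals and evictions adaptively, seeing all coins flipped so far. Offline schedules are evaluated on the resulting instance.\medskip

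\noindent{\bf Metrics.} The \defn{latency} of a packet is the time from its arrival to the end of the slot in which it is delivered. The \defn{switching cost} is one for each \defn{admission} (a boundary at which packets move to the fast channel), plus one for each packet that returns to the slow channel.

An offline schedule knows the instance and avoids collisions, but it has no augmentation. It therefore delivers at most $1+c_t$ packets in slot $t$. Let \OPT be the schedule that always delivers as many packets as possible, in order of arrival. It minimizes the time of the $i$th delivery for every $i$. Exchanging two packets served out of arrival order never increases a monotone symmetric norm of the latencies, so \OPT minimizes all such norms at once. These include the average, the maximum, and every $\ell_p$ norm.

Let $A(t)$ count the arrivals at times up to and including $t$, with $A(t)=0$ for $t<0$. Let $D(t)$ count the online algorithm's deliveries in slots before $t$, and let $Q(t)=A(t)-D(t)$. We write $D^*,Q^*$ for \OPT and $D^\sigma,Q^\sigma$ for an offline schedule $\sigma$. An execution or schedule is \defn{$\beta$-tight} if at every time it has delivered at least $D^*(t)-\beta$ packets. The $0$-tight offline schedules are exactly those with minimum average latency.\medskip

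\noindent{\bf Comparison with the Static Model.} The switching cost and the eviction rules are those of~\cite{bchy}, with an explicit constant for minimum availability. We make three additional assumptions.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt,topsep=3pt]
\item The slow channel is augmented. This is unavoidable, since no protocol on one collision channel is stable under Poisson arrivals of rate above $0.568$~\cite{tl}, whereas \OPT is stable at every rate below $1$.
\item A packet hears all subchannels of its channel.
\item Packets share a parameter $w=\Omega(\log n)$. Taking $w$ to be about $\rho$ requires no knowledge of $n$.
\end{itemize}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
There are constants $\lambda$ and $C_0$ with the following property. Let $w$ be a multiple of $8$ with $C_0\log n\le w\le\rho$, and let $\beta=\rho w$. Against any adaptive adversary, with probability at least $1-n^{-2}$, \PACE satisfies both of the following.
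\begin{enumerate}[label=(\Alph*),itemsep=2pt,topsep=3pt]
\item It is $O(\beta)$-tight, and its average latency exceeds that of \OPT by $O(\beta)$. If $L$ and $L^*$ are the latency vectors of \PACE and \OPT, then for every monotone symmetric norm:
$$\|L\|\le2\|L^*\|+O(\beta)\,\|(1,\ldots,1)\|.$$
\item For every $\beta$-tight offline schedule with switching cost $m$, the switching cost of \PACE is:
$$O\left(m\beta+\sqrt{mn}+m\sqrt{nw/\rho}\right)=m\cdot O(\beta+\sqrt n).$$
In particular, it is zero if $m=0$.
\end{enumerate}
The remaining executions contribute at most $1/n$ to the expected switching cost.
\end{theorem}

The benchmark in (B) includes every schedule of minimum average latency. There is no upper limit on $\rho$. If evictions begin only at slot boundaries, the last term in the first bound can be dropped, and the ratio is $O(\beta+\sqrt{n/m})$.

Our lower bounds use fixed instances. They hold even if packets have a global clock, shared randomness, and the bound $n$. Say that an algorithm has \defn{tolerance} $\Lambda$ if, on every instance, it is $\Lambda$-tight with probability at least $3/4$.

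\begin{theorem}\label{thm:lower}
Fix positive integers $\lambda$ and $c$, and let $\rho\le n$ be sufficiently large in terms of them. Let $\mathcal A$ be an online algorithm with $\lambda$ subchannels on each channel.
\begin{enumerate}[label=(\Alph*),itemsep=2pt,topsep=3pt]
\item Suppose $\mathcal A$ has tolerance $c\beta$, for an integer $\beta$ with $\rho\le\beta\le n/(2c+4)$. On some instance, a $\beta$-tight offline schedule costs $0$ and $\mathcal A$ has expected cost at least $(n/\beta)\,2^{-O(\beta/\rho)}$.
\item Suppose that on every instance, with probability at least $3/4$, the average latency of $\mathcal A$ is at most $c$ times that of \OPT plus $\rho/(64\lambda)$. On some instance, a $0$-tight schedule costs $1$ and $\mathcal A$ has expected cost at least $n/2-\lambda$.
\item Suppose $\mathcal A$ has tolerance $n/4$. On some instance, a $0$-tight schedule costs $1$ and $\mathcal A$ has expected cost $\Omega(\rho+\sqrt n)$.
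\item Let $T=\lfloor n/(4(\rho+1))\rfloor\ge1$. Suppose $\mathcal A$ has tolerance $\Lambda\ge\rho$. Suppose also that, with probability at least $1/2$, it delivers a lone burst of $2T(\rho+1)$ packets arriving at time $0$ within $T$ slots, when there are no evictions. On some instance, a $0$-tight schedule costs $2$ and $\mathcal A$ has expected cost $\Omega(n/\Lambda)$.
\end{enumerate}
\end{theorem}

Part (B) shows that the purely multiplicative latency guarantee of the static case is incompatible with any sublinear switching-cost ratio. Part (D) shows that, when $\Lambda=o(\sqrt n)$, an algorithm with ratio $O(\sqrt n)$ cannot reliably finish a burst twice as fast as \OPT, although it has the capacity to do so. Part (C) adapts the static lower bounds of~\cite{bchy} to our definitions and is included for completeness.

Theorem~\ref{thm:main} and parts (A) and (C) together locate a threshold. Below, the \defn{ratio at $\beta$} divides the expected switching cost by that of the cheapest $\beta$-tight offline schedule, or by $1$ if that cost is zero.

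\begin{corollary}
Fix $\delta>0$, and let $n$ be large and $2C_0\log n\le\rho\le n^{1/2-\delta}$. With $w=8\lceil(C_0\log n)/8\rceil$ and $\beta=\rho w$, \PACE has tolerance $O(\beta)$ and ratio $O(\sqrt n)$ at $\beta$, which is optimal. For all $c$ and $\lambda$ there is an $\varepsilon>0$ such that, if $\rho\le\beta\le\varepsilon\rho\log n$, every algorithm with $\lambda$ subchannels and tolerance $c\beta$ has ratio at least $n^{1/2+\delta/2}$ at $\beta$.
\end{corollary}

\section{Related Work}

\noindent\textbf{Fast-but-Fickle Channels.} The closest work is~\cite{bchy}. From RACE we take the idea of growing batches gradually, checking each batch with a reporting slot, and resetting its size after an abort. We use this inside one phase of \PACE. The tension between setup costs and interrupted work also appears in cycle stealing~\cite{bclr}.\smallskip

\noindent\textbf{Dynamic Contention Resolution.} On a channel of fixed rate, constant throughput is achievable under adversarial arrivals~\cite{bfgy,cjp}, even without collision detection~\cite{bkkp}. Latency has been bounded in terms of the number of packets~\cite{dks,cai} or of constraints on the traffic~\cite{ackr}. Other work considers deadlines~\cite{agrawal} and an adversary that puts individual packets to sleep~\cite{scheduler}; see the survey~\cite{survey}. These models have no switching cost, so nothing in them penalizes an algorithm for finishing early.

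Several of our components are classical. Making new packets wait until the current group is resolved goes back to tree algorithms~\cite{capetanakis}. Busy signals are used in~\cite{bfgy}. Multiplicative updates of a transmission probability appear in~\cite{hvl,cjp}, and size estimation from collisions in~\cite{gfl}. Retaining two transmitters as witnesses of a collision resembles the genie argument of Molle~\cite{molle}.\smallskip

\noindent\textbf{Scheduling with Resource Augmentation.} Augmentation was popularized by Kalyanasundaram and Pruhs~\cite{kp} and has been applied to centralized packet scheduling under jamming~\cite{bohm}. Our practice of carrying a rounding error from one round to the next is reminiscent of deficit round robin~\cite{drr}. Here, however, the counter must be maintained by anonymous packets that keep leaving the system.

\section{Algorithm Specification}

\subsection{Preliminaries}

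\noindent{\bf The \Balance primitive.} A set of packets that start together on one subchannel shares an integer $j$, initially $1$. In each step, every packet transmits with probability $2^{-j}$. A collision increases $j$ by one. An empty step decreases $j$ by one unless $j=1$, and a success leaves it unchanged. To run \Balance on $\ell$ subchannels, each packet first picks one of them uniformly at random. Appendix~\ref{app:balance} proves the following two facts.

\begin{lemma}\label{lem:deliver}
There is a constant $\gamma\in(0,1)$ such that the following holds for $y\ge12\log n$. Let $k\le n$ packets run \Balance on $\ell$ subchannels, and let an adaptive adversary pause the run and remove packets between steps. The probability that the run reaches $y$ steps with fewer than $\min\{k,\gamma\ell y\}$ packets gone is at most $2\ell e^{-\gamma y}$.
\end{lemma}

\begin{lemma}\label{lem:estimate}
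Let $1\le k\le n$ packets run \Balance on one subchannel for $y\ge12\log n$ steps. Let $\hat\jmath$ be a median of the values of $j$, and put $\hN=2^{\hat\jmath}/32$. Except with probability $e^{-\Omega(y)}$, we have $\hN\le k$, and also $k\le2^{11}\hN$ if $k\ge2y$.
\end{lemma}

\noindent{\bf Announcements.} Two or more packets that know the same integer can \defn{announce} it on a subchannel. They all transmit for a binary digit $1$ and stay silent for a $0$. None of them is delivered while doing so.\medskip

\noindent{\bf Capacity.} For an interval $I$ of slots, define:
$$\Capa(I)=\sum_{t\in I}(1+c_t),\qquad \Nom(I)=|I|+\rho\cdot\#\{t\in I:t\text{ is open}\}.$$
Packets can compute the \defn{nominal capacity} $\Nom(I)$. It exceeds $\Capa(I)$ by at most $\rho$ for each partial slot.\medskip

\noindent{\bf Constants.} Set $K=2^{12}$, $\kappa=1792K$, $\lambda_0=\lceil2K\kappa/\gamma\rceil$, $\lambda=\lambda_0+2$, and $\theta=64\beta$. The constant $C_0$ is chosen last and is sufficiently large. Two slow subchannels are called \defn{start} and \defn{busy}. The other $\lambda_0$ slow subchannels, and $\lambda_0$ of the fast ones, are called \defn{lanes}.

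\subsection{Algorithm Specification and Intuition}

\PACE proceeds in \defn{generations}, described in Figure~\ref{fig:pace}. A generation begins in any slot $s$ in which the start subchannel is nonempty. Its \defn{members} are the $N=Q(s)$ packets present at time $s$. Members that are undelivered when it ends are its \defn{survivors}.

The survivors of a short generation, and the gatekeepers of a long one, transmit on the start subchannel in the slot after it ends. A packet that has never been a member only listens. It transmits on the start subchannel once it has heard both the start and busy subchannels empty for $w$ consecutive slots. Packets arrive \defn{unmarked}.

\begin{figure}[t]
\noindent\rule{\linewidth}{0.4pt}
\small
\textbf{The frame (slots $s,\ldots,s+w-1$).}
\begin{enumerate}[leftmargin=2em,itemsep=1pt,topsep=2pt]
\item Slot $s$ carries the start signal. In the next $w/4-1$ slots, the gatekeepers of the generation that ended at $s$, if there are any, announce its \defn{debt} $r$ on a lane. Silence means $r=0$.
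\item For $w/4$ slots, all members run \Balance on one lane and compute $\hN$ as in Lemma~\ref{lem:estimate}.
\item For $w/4$ slots, the marked members run \Fill.
\item If fewer than $w$ packets have been delivered in this frame, all members become marked and run \Fill in the last $w/4$ slots.
\end{enumerate}
If $\hN<\theta$ or no member remains, the generation is \defn{short} and ends at $s+w$. Otherwise it is \defn{long} and continues as follows.
\begin{enumerate}[leftmargin=2em,itemsep=1pt,topsep=2pt,resume]
\item \emph{Roles.} At $s_1=s+w$, each member independently becomes a \defn{gatekeeper} with probability $w/(8K\hN)$, a \defn{teller} with the same probability, and otherwise a \defn{worker}. Gatekeepers and tellers become marked. Gatekeepers transmit on the busy subchannel in every remaining slot of the generation. Each worker joins one of $\lceil\hN/(\kappa\rho)\rceil$ \defn{units} uniformly at random.
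\item \emph{Transfer phase.} The workers are served, as described in the text, until the first boundary $s_2$ with $\Nom[s_1,s_2)\ge\hN/4$.
\item \emph{Count.} The tellers return to the slow channel at $s_2$. In slots $s_2+1,\ldots,s_2+w-1$, they announce the number of fast deliveries on a lane. The gatekeepers, who have heard all slow deliveries, now know the total number $\Delta$ of deliveries in the generation.
\item \emph{Hold.} The generation ends at the first boundary $s'\ge s_2+w$ with $r+\Nom[s,s')\ge\Delta$. Its debt is $r'=r+\Nom[s,s')-\Delta$.
\end{enumerate}
\noindent\rule{\linewidth}{0.4pt}
\caption{A generation of \PACE that begins at time $s$.}\label{fig:pace}
\end{figure}

\medskip
\noindent{\bf Filling a Frame.} The \defn{count} is the number of packets delivered so far in the frame. \Fill first runs \Balance on all slow lanes for $w/8$ slots, halting once the count exceeds $w-\lambda_0$. It then runs a fresh instance on one lane for $w/8$ slots, halting once the count is $w$. A frame thus delivers one packet per slot on average, which is the speed of \OPT on the slow channel.\medskip

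\noindent{\bf The Transfer Phase.} An open slot of this phase is \defn{usable} if at least $4w$ open slots of the phase precede it. At the start of every usable slot, the tellers enter the fast channel if they are not already there. They remain, counting deliveries, until they are evicted or the phase ends.

At each boundary with no batch in progress, the workers launch a \defn{batch} if the slot is usable and some unit is not yet certified. Otherwise they take a \defn{slow step}, which is the next step of a single run of \Balance on the slow lanes. This run is paused during batches.

Let $u$ be the number of units certified in this phase since the last abort, or since the phase began if there has been none. A batch consists of the first $d$ uncertified units, where:
$$d=\min\left\{1+\left\lfloor\sqrt{u/\rho}\right\rfloor,\ \text{number of uncertified units}\right\}.$$
The remaining workers of these units enter the fast channel together. In the $i$th of the next $d$ \defn{service slots}, the $i$th unit runs a fresh instance of \Balance on the fast lanes, one step per mini-slot. Evicted workers wait on the slow channel. In one further slot, the undelivered workers of the batch report by transmitting on a slow lane. If all $d$ service slots were open and the report is empty, the batch and its units are \defn{certified}. Otherwise the batch is \defn{aborted}. A batch still in progress at $s_2$ is cut off.\medskip

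\noindent{\bf A Safeguard.} A packet that has entered the fast channel $2^{w/C_0}$ times never enters it again. This matters only in executions where a high-probability guarantee fails.

\section{Technical Overview}

\noindent{\bf Why Count Exactly?} Suppose \OPT holds a backlog of $B$ packets while new ones arrive at exactly its service rate. It then needs about one admission per $B$ packets, indefinitely. If the online algorithm gains even a little on \OPT in each generation, its own backlog drains and it is left making small admissions. If it loses a little each time, its latency grows without bound. A constant-factor estimate of the population cannot prevent both.

\PACE therefore serves a generation quickly, learns exactly how many packets it delivered, and waits until the nominal capacity has caught up. The overshoot in the last slot is handed on as a debt, so rounding errors do not accumulate. The backlog of \PACE then follows that of \OPT, and the waiting packets themselves record how large the next batches may be.\medskip

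\noindent{\bf Latency.} Over consecutive long generations, deliveries never trail the nominal capacity by more than $O(\beta)$. Outside long generations, only $O(\beta)$ packets have waited more than $w$ slots. These two facts give tightness. For the norm bound, we charge a packet's wait for its generation to its own latency in \OPT. We charge its time inside the generation to the latency in \OPT of the packet with the same delivery rank.\medskip

\noindent{\bf Switching Cost.} The difficulty is that \PACE might use the fast channel while the offline schedule $\sigma$ does not. This can happen in two ways. First, $\sigma$ may spend its tolerance on skipping short iterations. \PACE skips the first $4w$ open slots of a transfer phase, which is more than $\sigma$ can afford while \OPT is busy. Second, \PACE may be serving packets that \OPT delivered long ago. A generation of this kind that uses the fast channel reduces the lag of \PACE behind $\sigma$ by $\Omega(\beta)$, and the lag can be rebuilt only by fast deliveries of $\sigma$.

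Consequently, in every interval, the fast-channel time used by \PACE is bounded by the fast deliveries of $\sigma$ plus $O(\beta)$, up to a constant factor (Lemma~\ref{lem:charged}). Between two admissions of $\sigma$, the time that remains then decays geometrically from one generation to the next, which yields the square root.\medskip

\noindent{\bf Lower Bounds.} A burst somewhat larger than the tolerance must send a packet to the fast channel within $O(\beta/\rho)$ slots. The feedback that prompted this move is determined by $O(\beta/\rho)$ of the burst's packets. A random sub-burst of size $\beta$ retains all of them with probability $2^{-O(\beta/\rho)}$, and then makes the same move needlessly. Repeating small bursts shows that $\beta/\rho$ must be logarithmic.

\section{Conclusion and Future Work}

For $\Omega(\log n)\le\rho\le\sqrt n/\log n$, the static switching-cost ratio $\Theta(\sqrt n)$ survives adversarial arrivals without a global clock, at the price of $O(\rho\log n)$ additive latency and an augmented slow channel. For $\rho\le n^{1/2-\delta}$, the tolerance $\rho\log n$ is necessary against offline schedules that enjoy a comparable tolerance.

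Two logarithmic gaps remain. Against $0$-tight schedules alone, we prove only that additive latency $\Omega(\rho)$ is necessary. For $\rho>\sqrt n/\log n$, our upper bound on the ratio exceeds the lower bound by up to a factor of $\log n$. We also leave open the rates $\rho=o(\log n)$ and infinite arrival sequences, on which an algorithm would have to recover from rare failures.

\begin{thebibliography}{99}\small
\bibitem{agrawal} K. Agrawal, M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. Contention resolution with message deadlines. In \emph{SPAA}, 2020.
\bibitem{ackr} L. Anantharamu, B. S. Chlebus, D. R. Kowalski, and M. A. Rokicki. Packet latency of deterministic broadcasting in adversarial multiple access channels. \emph{J. Comput. Syst. Sci.}, 99, 2019.
\bibitem{survey} I. Banicescu, T. Chakraborty, S. Gilbert, and M. Young. A survey on adversarial contention resolution. \emph{ACM Comput. Surv.}, 57(11), 2025.
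\bibitem{scheduler} M. A. Bender, M. Farach-Colton, A. Krapivin, P. Kundu, J. Kuszmaul, M. Kuszmaul, W. Kuszmaul, and J. Liang. Contention resolution against an adversarial scheduler. arXiv:2611.09747, 2026.
\bibitem{bfgy} M. A. Bender, J. T. Fineman, S. Gilbert, and M. Young. How to scale exponential backoff: Constant throughput, polylog access attempts, and robustness. In \emph{SODA}, 2016.
\bibitem{bkkp} M. A. Bender, T. Kopelowitz, W. Kuszmaul, and S. Pettie. Contention resolution without collision detection. In \emph{STOC}, 2020.
\bibitem{bclr} S. N. Bhatt, F. R. K. Chung, F. T. Leighton, and A. L. Rosenberg. On optimal strategies for cycle-stealing in networks of workstations. \emph{IEEE Trans. Comput.}, 46(5), 1997.
\bibitem{bchy} U. Biswas, V. Chaudhary, S. Hasan, and M. Young. Contention resolution with a fast-but-fickle channel. arXiv:2611.12843, 2026.
\bibitem{bohm} M. B\"ohm, \L. Je\.z, J. Sgall, and P. Vesel\'y. On packet scheduling with adversarial jamming and speedup. \emph{Ann. Oper. Res.}, 298, 2021.
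\bibitem{cai} Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, and B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070, 2026.
\bibitem{capetanakis} J. Capetanakis. Tree algorithms for packet broadcast channels. \emph{IEEE Trans. Inf. Theory}, 25(5), 1979.
\bibitem{cjp} Y.-J. Chang, W. Jin, and S. Pettie. Simple contention resolution via multiplicative weight updates. In \emph{SOSA}, 2019.
\bibitem{dks} G. De Marco, D. R. Kowalski, and G. Stachowiak. Time and energy efficient contention resolution in asynchronous shared channels. arXiv:2209.14140, 2022.
\bibitem{gfl} A. G. Greenberg, P. Flajolet, and R. E. Ladner. Estimating the multiplicities of conflicts to speed their resolution in multiple access channels. \emph{J. ACM}, 34(2), 1987.
\bibitem{hvl} B. Hajek and T. van Loon. Decentralized dynamic control of a multiaccess broadcast channel. \emph{IEEE Trans. Autom. Control}, 27(3), 1982.
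\bibitem{kp} B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. \emph{J. ACM}, 47(4), 2000.
\bibitem{molle} M. L. Molle. On the capacity of infinite population multiple access protocols. \emph{IEEE Trans. Inf. Theory}, 28(3), 1982.
\bibitem{drr} M. Shreedhar and G. Varghese. Efficient fair queuing using deficit round-robin. \emph{IEEE/ACM Trans. Netw.}, 4(3), 1996.
\bibitem{tl} B. S. Tsybakov and N. B. Likhanov. Upper bound on the capacity of a random multiple-access system. \emph{Probl. Inf. Transm.}, 23(3), 1987.
\end{thebibliography}

\appendix

\section{Supporting Analysis}

\subsection{A Single Generation}

Let $G$ be the event that the following hold in every generation.
\begin{enumerate}[label=(G\arabic*),itemsep=2pt,topsep=3pt]
\item The estimate satisfies Lemma~\ref{lem:estimate}, and each run of \Balance inside \Fill satisfies Lemma~\ref{lem:deliver} with $y=w/8$.
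\item If the generation is long, it has between $2$ and $w/4$ gatekeepers and between $2$ and $w/4$ tellers. Each unit initially has between $\kappa\rho/8$ and $2K\kappa\rho$ workers.
\item The slow steps satisfy Lemma~\ref{lem:deliver} for every $y\ge w$. Every unit that runs on the fast channel for a whole slot is completely delivered.
\end{enumerate}
All statements in this appendix other than Lemma~\ref{lem:good} assume $G$.

Generations do not overlap. If one begins at $s$, the start signal keeps nonmembers silent through slot $s+w$. If it is long, the busy signal keeps them silent until it ends. The tellers hear every fast delivery, because batches are launched only in usable slots and an eviction removes everyone. All announced numbers are at most $n$ and so fit in the slots provided.

\begin{lemma}\label{lem:frame}
A frame delivers exactly $\min\{N,w\}$ packets. Of the packets marked when it begins, it delivers either all or more than $w/2$. A short generation has $N\le K\theta$, and a long one has $\theta\le\hN\le N\le K\hN$.
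\end{lemma}
\begin{proof}
Steps 1 and 2 deliver at most $1+w/4<w/2$ packets, and \Fill never raises the count above $w$. Since $\gamma\lambda_0w/8\ge w$, the first half of \Fill either delivers all its participants or raises the count above $w-\lambda_0$. Since $\gamma w/8\ge\lambda_0$, the second half either delivers all remaining participants or raises the count to $w$. This proves the first two claims.

At most one member is delivered before Step 2. Lemma~\ref{lem:estimate} with $y=w/4$ therefore gives $\hN\le N$, and gives $N\le K\hN$ whenever $N\ge w$. The last claim follows.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose a long generation has $M$ workers. At every boundary $t\in[s_1,s_2]$, the number of delivered workers is at least:
$$\min\{M,\ 8K(\Nom[s_1,t)-6\beta)\}.$$
All workers are delivered by $s_2$. The debt $r'$ lies in $[0,\rho]$, and it is zero unless slot $s'-1$ is open.
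\end{lemma}
\begin{proof}
By (G3), a worker is undelivered after the service slots of its batch only if it was evicted, and it then reports. Thus certified units are completely delivered, and a batch whose service slots are all full is certified. We may assume that some unit is uncertified at $t$. Let $v$ be the number of units certified by $t$, and let $y$ be the number of slow steps.

We first bound the number of slots occupied by batches. Certified batches occupy at most $2v$ slots. Any other batch launched with $u\ge1$ occupies at most $2+\sqrt{u/\rho}\le3u$ slots. It ends the sequence of certified batches that $u$ counts, so these batches occupy at most $3v$ slots in total.

Now suppose a batch launched at time $x$ with $u=0$ is aborted. Then $d=1$ and slot $x$ is partial. The next batch has $d=1$ and is launched in the first open slot $x'\ge x+2$. The iteration of $x'$ has no slot before $x+1$, so $x'$ is one of its first two slots and is full. That batch is therefore certified once it completes. Hence at most $v+2$ uncertified batches have $u=0$, and each occupies two slots.

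In all, batches occupy at most $7v+4$ slots. At most $4w$ slow steps are taken in open slots. Therefore:
$$\Nom[s_1,t)\le y+4\beta+(\rho+1)(7v+4)\le y+14\rho v+5\beta.$$
By (G2), at least $\kappa\rho v/8=16K\cdot14\rho v$ workers are delivered. By (G3) and $\gamma\lambda_0\ge16K$, at least $\min\{M,16K(y-w)\}$ are delivered. Averaging $14\rho v$ and $y-w$ proves the first claim. At $s_2$ we have $8K(\hN/4-6\beta)\ge K\hN\ge M$, so all workers are delivered and $N-w/2\le\Delta\le N$.

By induction $r\le\rho$, and so:
$$r+\Nom[s,s_2+w)\le\rho+2w(\rho+1)+\hN/4+\rho+1\le N/4+7\beta<\Delta.$$
Thus $s'$ is the first boundary at which $r+\Nom[s,s')$ reaches $\Delta$. A slot adds $\rho+1$ to this quantity if it is open and $1$ otherwise, which proves the claim about $r'$.
\end{proof}

The survivors of a long generation are therefore exactly its gatekeepers and tellers. They are marked and number at most $w/2$, so the next frame delivers them all.

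\begin{lemma}\label{lem:good}
We have $\Pr(\neg G)\le n^{-2}$, and executions outside $G$ contribute at most $1/n$ to the expected switching cost.
\end{lemma}
\begin{proof}
Consider the execution up to the first failure, so that the preceding lemmas apply. Every generation delivers a packet, so there are at most $n$ generations. Each has at most $n$ units and fewer than $n$ slots in its transfer phase. There are thus $O(n^2)$ conditions to check.

For (G2), the expected number of gatekeepers, and of tellers, lies in $[w/(16K),w/8]$. Given that these are at most $w/4$ each, there are between $N/2$ and $N$ workers, and the expected size of a unit lies in $[\kappa\rho/4,K\kappa\rho]$. Chernoff bounds apply in both cases. For the second part of (G3), apply Lemma~\ref{lem:deliver} with $y=\rho$, noting that $2K\kappa\rho\le\gamma\lambda_0\rho$.

Given the past, each condition fails with probability $O(e^{-aw})$, where $a>0$ does not depend on $C_0$. So $\Pr(\neg G)=O(n^2e^{-aw})$. The safeguard limits the cost of any execution to $O(n2^{w/C_0})$. It is not triggered before a failure, since a packet takes part in only one transfer phase and $2^{w/C_0}\ge n$. Both claims follow for large $C_0$.
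\end{proof}

\subsection{Latency}

A \defn{run} is a maximal sequence of consecutive long generations. A \defn{block} is a run or a short generation. A time $u$ is a \defn{reset} if $u=0$, if slot $u-1$ belongs to no generation, or if a generation without survivors ends at $u$.

\begin{lemma}\label{lem:blocks}
Let a block begin at $s_0$.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=3pt]
\item If the block is a run and one of its generations begins or ends at $t$, then:
$$t-s_0\le D(t)-D(s_0)=\Nom[s_0,t)-r(t),$$
where $r(t)\in[0,\rho]$ is the debt at $t$.
\item At every boundary $t$ of the block, including its end, $D(t)-D(s_0)\ge\Nom[s_0,t)-9\beta$.
\item At every reset $u$, we have $D(u)\ge A(u-w-1)$.
\item If a generation begins at $t\ge s_0$ and $(s_0,t]$ contains no reset, then $D(t)-D(s_0)\ge t-s_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A run begins with debt zero, and the identity follows by summing Step 8. The inequality holds because a positive debt requires slot $t-1$ to be open.

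(b) A frame has nominal capacity at most $2\beta$, which settles short generations. Otherwise let $t$ lie in the long generation $[s,s')$. If all its workers have been delivered, then $D(t)=D(s')$ and (a) suffices. If not, the bound on the frame and Lemma~\ref{lem:transfer} give $D(t)-D(s)\ge\Nom[s,t)-8\beta$. Add (a) at time $s$.

(c) A generation without survivors is short and delivers every packet that arrived by its first slot. So suppose slot $u-1$ belongs to no generation, and some packet that arrived by $u-w-1$ is undelivered at $u$. Survivors always start a new generation at once, so this packet has never been a member. It has therefore heard no start signal. It has heard no busy signal either, since a long generation is followed immediately by a start signal. But then it starts a generation in slot $u-1$, a contradiction.

(d) The interval $[s_0,t)$ is covered by generations with survivors. Each short one delivers $w$ packets in $w$ slots, and (a) covers the long ones.
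\end{proof}

\begin{lemma}\label{lem:tight}
\PACE is $\Lambda$-tight for $\Lambda=K\theta+11\beta$. For every $i$, its $i$th delivery occurs at most $O(\beta)$ slots after that of \OPT.
\end{lemma}
\begin{proof}
For every $t$, we have $D^*(t)\le D^*(t-w)+2\beta\le A(t-w-1)+2\beta$. If slot $t$ belongs to no generation, then $t$ is a reset and Lemma~\ref{lem:blocks}(c) gives $D(t)\ge D^*(t)-2\beta$.

The beginning $s_0$ of a block is a reset, the end of a short generation, or the beginning of a short generation. In each case $D(s_0)\ge A(s_0-w-1)-K\theta\ge D^*(s_0)-K\theta-2\beta$. Within the block, \OPT delivers at most $\Nom[s_0,t)$ packets by time $t$. Lemma~\ref{lem:blocks}(b) now gives $\Lambda$-tightness.

For the second claim, fix $t$, and set $t_1=t+w+1$ and $t_2=t_1+\Lambda+18\beta$. We show that $D(t_2)\ge D^*(t)$. If $[t_1,t_2]$ contains a reset, then $D(t_2)\ge A(t)\ge D^*(t)$. Otherwise these slots are covered by consecutive blocks, the first beginning at some $s_0\le t_1$. Apply Lemma~\ref{lem:blocks}(b) to the first and last blocks, and (d) to those in between:
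$$D(t_2)\ge D(s_0)+\Nom[s_0,t_1)+(t_2-t_1)-18\beta\ge D^*(s_0)+\Nom[s_0,t_1)\ge D^*(t_1).\qedhere$$
\end{proof}

\begin{proposition}\label{prop:latency}
Theorem~\ref{thm:main}(A) holds on $G$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:tight} gives tightness and the bound on average latency. For the norm bound, number the packets in the order in which \OPT serves them. Let packet $j$ arrive at $a_j$, and let \OPT deliver it at $f_j^*=a_j+L_j^*$.

\smallskip\noindent{\it Waiting for a generation.} We claim that $j$ first becomes a member by time $f_j^*+O(\beta)$. If it does not arrive strictly inside a long generation, it waits at most $w$ slots. Otherwise it arrives inside some long generation $[s,s')$ and becomes a member at $s'$. Since \OPT delivers all $A(s)$ earlier packets first:
$$\Nom[s,f_j^*)\ge A(s)-D^*(s)\ge N-\Lambda.$$
On the other hand, $\Nom[s,s')\le N+\rho$. Each slot has nominal capacity at least $1$, so $s'-f_j^*\le\Lambda+\rho$.

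\smallskip\noindent{\it Short generations.} While generations remain short, at most $K\theta$ packets are marked, and no further packet is marked until these are gone. By Lemma~\ref{lem:frame}, packet $j$ is marked within $O(\theta/w)$ frames and delivered within $O(\theta/w)$ more. Hence either $L_j\le L_j^*+O(\beta)$, or $j$ outlasts the frame of a long generation that begins at some time $s\le f_j^*+O(\beta)$.

\smallskip\noindent{\it Long generations.} Give the $N-w$ packets that outlast the frame of $[s,s')$ the ranks $D(s)+w+1,\ldots,A(s)$. The workers come first, in order of delivery, followed by the survivors. Since $D(s')\ge A(s)-w/2$, different generations use disjoint ranks. Denote the rank of $j$ by $\pi(j)$.

A worker of rank $i$ is the $i$th packet that \PACE delivers. A survivor of rank $i$ is delivered by $s'+w$, while the $i$th delivery occurs after $s'$. In both cases, Lemma~\ref{lem:tight} shows that the packet is delivered by $f_i^*+O(\beta)$. Since $i\le A(s)$, we have $a_i\le s$, so this time is at most $s+L_i^*+O(\beta)$. Therefore:
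$$L_j\le L_j^*+L^*_{\pi(j)}+O(\beta).$$
The map $\pi$ is injective where it is defined. Monotonicity, symmetry, and the triangle inequality finish the proof.
\end{proof}

\subsection{Switching Cost}

Fix a $\beta$-tight offline schedule $\sigma$. Our bound is increasing in $m$, so we may let $m$ be the number of its admissions. Let $F(I)$ be the number of packets that $\sigma$ delivers on the fast channel during $I$.

The admissions divide time into $m+1$ \defn{periods}. The \defn{head} of a period consists of its slots that belong to the iteration of its first slot. The head is empty if that slot is not open or if the period precedes the first admission. The rest of the period is its \defn{tail}. In a tail, $\sigma$ has no packet on the fast channel.

We say that \OPT is \defn{saturated} in slot $t$ if it delivers $1+c_t$ packets there.

\begin{lemma}\label{lem:saturated}
If \OPT is saturated throughout an interval $I$ that has $k$ open slots, then $F(I)\ge\frac23\rho(k-1)-\beta$.
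\end{lemma}
\begin{proof}
Each partial slot is preceded by two full slots of its iteration. For every partial slot of $I$ except the first, these two slots lie in $I$. So $I$ has at least $\frac23(k-1)$ full slots. Since $D^*-\beta\le D^\sigma\le D^*$, the schedule $\sigma$ delivers at least $\Capa(I)-\beta$ packets during $I$. At most $|I|$ of them use the slow channel.
\end{proof}

The next lemma is where exact counting is needed. It says that \PACE does not get far ahead of $\sigma$.

\begin{lemma}\label{lem:lead}
There is a number $H\ge\beta$ with $H=O((m+1)\beta)$ such that $Q^\sigma(s)\le Q(s)+H$ whenever a generation begins at $s$. If there are no partial slots, then $H=O(\beta)$.
\end{lemma}
\begin{proof}
Let $t_0\le s$ be the earliest time such that \OPT is saturated throughout $[t_0,s)$. Then $D^*(t_0)=A(t_0-1)\ge D(t_0)$. Let $P$ be the number of partial slots in $[t_0,s)$, so that:
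$$D^*(s)-D^*(t_0)\ge\Nom[t_0,s)-\rho P.$$
From its beginning to any of its generation boundaries, a block delivers at most its nominal capacity, by Lemmas~\ref{lem:frame} and~\ref{lem:blocks}(a). If a block contains slot $t_0$, Lemma~\ref{lem:blocks}(b) bounds from below what it delivered before $t_0$. Therefore:
$$D(s)-D(t_0)\le\Nom[t_0,s)+9\beta.$$
It follows that $Q^\sigma(s)-Q(s)=D(s)-D^\sigma(s)\le10\beta+\rho P$.

Each head contains at most one partial slot. By Lemma~\ref{lem:saturated}, each tail meets $[t_0,s)$ in at most $1+3w/2$ open slots. Hence $P=O((m+1)w)$.
\end{proof}

Call a long generation \defn{paying} if its transfer phase has more than $4w$ open slots. Other generations have no usable slot and cost nothing. The open slots in the transfer phases of paying generations are \defn{charged}. A paying generation has at most $N/(4\rho)+1=O(N/\rho)$ charged slots and delivers at least $N/2$ packets. There are thus $O(n/\rho)$ charged slots in total.

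\begin{lemma}\label{lem:charged}
Every interval $I$ contains $O((F(I)+\beta)/\rho)$ charged slots. If $m=0$, there is no paying generation.
\end{lemma}
\begin{proof}
Call a paying generation \defn{fresh} if $Q^*(s)\ge N/2$ at its beginning $s$, and \defn{stale} otherwise.

\smallskip\noindent{\it Fresh generations.} Here $\Capa[s,s_2)\le2\beta+\hN/4+2\rho\le N/2$, so \OPT is saturated throughout the transfer phase. Suppose this phase lies inside $I$ and has $k>4w$ open slots. By Lemma~\ref{lem:saturated}, $\sigma$ makes at least $\rho k/3$ fast deliveries during it. These phases therefore contribute at most $3F(I)/\rho$ charged slots. At most two other transfer phases meet $I$. If such a phase is fresh, the same lemma shows that it has $O((F(I)+\beta)/\rho)$ open slots in $I$.

\smallskip\noindent{\it Stale generations.} By Lemma~\ref{lem:tight}, $N-Q^*(s)\le\Lambda$. A stale generation thus has $N<2\Lambda$ and only $O(w)$ charged slots. It suffices to show that $O(1+F(I)/\beta)$ stale generations begin in $I$.

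Define the lag $X(t)=D^\sigma(t)-D(t)$. At the beginning of a stale generation:
\begin{equation}\label{eq:lag}
31\beta\le N/2-\beta\le X(s)\le\Lambda.
\end{equation}
Let $s<\bar s$ be the beginnings of two consecutive stale generations in $I$, and write $F=F[s,\bar s)$. We distinguish two cases.

First suppose $(s,\bar s]$ contains a reset, and let $u$ be the last one. Then $u-w\ge s$. By Lemma~\ref{lem:blocks}(c) and (d):
\begin{equation}\label{eq:reset}
D(\bar s)\ge A(u-w-1)+\bar s-u\ge D^\sigma(u-w)+\bar s-u.
\end{equation}
Hence $X(\bar s)\le w+F$, and \eqref{eq:lag} forces $F\ge\beta$.

Next suppose there is no such reset. Let $t$ be the earlier of $\bar s$ and the end of the run containing $s$. The interval $[s,t)$ has at least $4w+1$ open slots, so Lemma~\ref{lem:blocks}(a) gives:
$$D(t)-D(s)\ge\Nom[s,t)-\rho\ge t-s+4\beta.$$
By Lemma~\ref{lem:blocks}(d), $D(\bar s)-D(t)\ge\bar s-t$. Hence $X(\bar s)\le X(s)+F-4\beta$.

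In both cases, either $F\ge\beta$ or the lag falls by at least $3\beta$. The first alternative occurs for at most $F(I)/\beta$ consecutive pairs. By \eqref{eq:lag}, the second occurs at most $\Lambda/(3\beta)=O(1)$ times in a row. This proves the first claim.

If $m=0$, then $F$ is identically zero, so no generation is fresh. If a stale generation began at $\bar s$, then \eqref{eq:reset} for the last reset $u\le\bar s$ would give $X(\bar s)\le w$, contradicting \eqref{eq:lag}.
\end{proof}

A \defn{piece} is a maximal nonempty set of charged slots that share a generation, an iteration, and a period. Define:
$$\varphi(a)=\min\{a,\sqrt{a\rho}\}.$$
This function is increasing and subadditive. It satisfies $\varphi(a)\ge\min\{a,\rho\}$ and $\sqrt{a\rho}\le\rho+\varphi(a)$.

\begin{lemma}\label{lem:pieces}
Let $q$ be the number of iterations that contain a charged slot, and let $\Phi$ be the sum of $\varphi(|p|)$ over all pieces $p$. The switching cost of \PACE is $O(\rho q+\Phi)$.
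\end{lemma}
\begin{proof}
Let $g$ be the number of paying generations. Each has more than $w$ charged slots, and $w\le\rho$, so $wg\le\Phi$. At most $q+g$ pairs of a generation and an iteration share a charged slot. For each such pair, the tellers enter and return at most once. They therefore cost $O(w(q+g))=O(\rho q+\Phi)$.

Divide the batches of each generation into \defn{streaks}. A streak is a sequence of certified batches, followed by one aborted or cut-off batch unless it is the last streak of the generation. Either part may be empty.

Consider a streak that certifies $u$ units. A batch launched at value $u_0$ has $d>\sqrt{u_0/\rho}$, unless it takes all remaining units. It therefore raises the square root of this value by at least $1/(3\sqrt\rho)$. The streak thus has $O(\varphi(u))$ certified batches. Each costs at most $1$, since none of its workers returns.

The final batch of the streak has $O(\rho+\sqrt{u\rho})=O(\rho+\varphi(u))$ workers. If it is aborted or any of its workers returns, then the iteration in which it was launched ends during its service slots. At most $q$ batches have this property. Any other final batch is cut off and costs at most $1$, and there are at most $g$ of these.

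It remains to bound the sum of $\varphi(u)$ over streaks. The certified batches of a streak have $u$ service slots, all of them charged. An iteration ends between any two streaks of the same generation. Hence each piece contains such slots from at most one streak. By subadditivity, the sum is at most $\Phi$.
\end{proof}

\begin{proposition}\label{prop:cost}
Theorem~\ref{thm:main}(B) holds on $G$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:charged} settles the case $m=0$, so let $m\ge1$. By the same lemma, each tail contains $O(w)$ charged slots. Each head lies in one iteration. Thus $q=O(mw)$, and the tails contribute $O(mw)$ to $\Phi$.

Consider a head whose pieces, in time order, have sizes $a_1,\ldots,a_k$. They belong to different generations. Put $R_j=a_j+\cdots+a_k$.

Let $1<j<k$. The generation of piece $j$ begins at a time $s$ in the head, and its entire transfer phase lies in the head. Every slot of that phase is open. Hence $(\rho+1)a_j\ge\hN/4$, and so $N\le8K\rho a_j$.

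Every packet that $\sigma$ delivers on the fast channel between $s$ and the end of the head was admitted no later than the start of the period. By Lemma~\ref{lem:lead}, there are at most $Q^\sigma(s)\le N+H$ such packets. Lemma~\ref{lem:charged} then gives a constant $b\ge1$ with:
$$R_j\le b\,(a_j+H/\rho).$$

As long as $R_j\ge2bH/\rho$, we therefore have $R_{j+1}\le(1-1/(2b))R_j$. By this geometric decay, those pieces contribute $O(\sqrt{\rho R_1})$ to $\Phi$. The other pieces with $1<j<k$ have total size at most $\min\{R_1,2bH/\rho\}$. The first and last pieces contribute at most $2\sqrt{\rho R_1}$.

The sum of $R_1$ over the $m$ heads is $O(n/\rho)$. Cauchy--Schwarz now gives:
$$\Phi=O\left(mw+\sqrt{mn}+\min\{n/\rho,\ mH/\rho\}\right).$$
Since $H=O(m\beta)$, the last term is $O(\min\{n/\rho,m^2w\})=O(m\sqrt{nw/\rho})$. Without partial slots, it is $O(mw)$. Lemma~\ref{lem:pieces} and $\rho q=O(m\beta)$ complete the proof.
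\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemma~\ref{lem:good} with Propositions~\ref{prop:latency} and~\ref{prop:cost}. The second form of the bound in (B) uses $w\le\rho$.
\end{proof}

\section{Lower Bounds}

We regard each packet as holding an independent random string. Its actions are determined by that string, the shared randomness, the time, and its own observations.

\subsection{The Logarithmic Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(A)]
There are no evictions in this construction. Put $b=c+1$, $\tau=\lceil b\beta/\rho\rceil$, and $J=\lfloor n/\beta\rfloor-b\ge n/(2\beta)$. For large $\rho$, we have $2\lambda\tau+1\le\beta/2$.

In instance $I$, a burst of $\beta$ packets arrives at each of the times $0,\beta,\ldots,(J-1)\beta$. The schedule that uses only the slow channel never has more than $\beta$ pending packets. It is therefore $\beta$-tight and costs nothing. Let \emph{window} $i$ consist of the first $\tau$ slots from the arrival of the $i$th burst. The windows are disjoint.

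Let $I_i$ have the same first $i-1$ bursts, followed by a final burst of $b\beta$ packets. Call the packets of this final burst \emph{new}. On $I_i$, \OPT delivers everything by the end of window $i$. With probability at least $3/4$, algorithm $\mathcal A$ has at most $c\beta$ pending packets at that time, so it has delivered at least $\beta$ new packets. The slow channel can deliver only $\lambda\tau<\beta$ packets during the window. Hence some new packet enters the fast channel during the window.

Fix such an execution, and let $t$ be the first time that a new packet enters. We form a set $W$ of \emph{witnesses}. It contains one new packet that enters at $t$. For each slot of the window before $t$ and each slow subchannel, it contains two of the new packets that transmit there, or all of them if there are fewer than two. Then $|W|\le2\lambda\tau+1$.

Now keep a uniformly random subset of $\beta$ new packets, chosen independently of all random strings, and delete the others. Up to the end of window $i$, the resulting execution has the same distribution as an execution on $I$. The subset contains $W$ with probability at least:
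$$\left(\frac{\beta-|W|}{b\beta}\right)^{|W|}\ge(2b)^{-2\lambda\tau-1}.$$

Suppose it does. By induction on slots, every retained packet and every earlier packet makes the same observations before $t$ as in the original execution. The witnesses preserve the outcome on each slow subchannel, and no new packet has been on the fast channel. The witness that entered at $t$ therefore enters again.

Thus, on $I$, each window contains an admission with probability at least $\frac34(2b)^{-2\lambda\tau-1}$. Summing over the $J$ windows and using $\tau=O(\beta/\rho)$ proves the claim.
\end{proof}

\subsection{Small Additive Latency}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(B)]
Suppose the fast channel is available during $[0,2]$ and slot $2$ is open. Let $p$ be the probability that a packet arriving at time $2$ enters the fast channel immediately. The packet has heard nothing yet, so $p$ does not depend on how many packets arrive with it.

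First let $\rho$ packets arrive at time $2$, and let a permanent eviction begin at time $3$. \OPT has average latency $1$. If $R$ packets do not enter at time $2$, they must use the slow channel, and their total latency is at least $R^2/(2\lambda)$. For large $\rho$, the hypothesis bounds the average latency by $\rho/(32\lambda)$ with probability at least $3/4$. In that event $R\le\rho/4$. Hence $p\ge9/16$.

Now let $n$ packets arrive at time $2$, and let a permanent eviction begin one mini-slot later. In expectation, at least $n/2$ packets enter. At most $\lambda$ of them are delivered, and the rest are evicted. An optimal schedule admits a single packet and costs $1$.
\end{proof}

\subsection{A Single Burst}

The following argument is adapted from~\cite{bchy}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(C)]
Let $n$ packets arrive at time $2$, and put $T=\lceil n/\rho\rceil\le2n/\rho$. Without evictions, \OPT finishes by time $2+T$. With probability at least $3/4$, algorithm $\mathcal A$ has delivered at least $3n/4$ packets by then. For large $\rho$, at least $n/2$ of these are delivered on the fast channel.

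Fix random strings for which this happens. Group the fast deliveries by each packet's last admission. There are $g\le T$ groups, and the execution costs at least $g$. The $i$th packet delivered from a group is attached and undelivered at the ends of at least $i/\lambda-1$ mini-slots. A group of size $x$ thus contributes at least $x^2/(2\lambda)-x$ pairs of a packet and such a time. By Cauchy--Schwarz, there are at least $n^2/(8\lambda g)-n$ pairs in total.

Now start a permanent eviction at the end of a uniformly random one of these $\rho T$ mini-slots, where $n\le\rho T\le2n$. The expected number of returning packets is at least $n/(16\lambda g)-1$. Choose this random instance or the eviction-free instance with probability $1/2$ each. Since $1\le g\le2n/\rho$, the expected cost is:
$$\Omega(g+n/g)=\Omega(\rho+\sqrt n).$$

Averaging over the random strings yields one fixed instance with this expected cost. On each instance, an optimal schedule admits at time $2$ exactly the packets that it will deliver on the fast channel, and so costs $1$.
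\end{proof}

\subsection{Finishing Early}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(D)]
There are no evictions. A burst of $2T(\rho+1)$ packets arrives at time $0$. It is followed by a \emph{stream} of $\rho+1$ packets at each of the times $T,\ldots,2T-1$. \OPT is saturated until time $3T$, when it finishes. Admissions at times $0$ and $2T$ suffice to realize it, at cost $2$.

With probability at least $1/2$, algorithm $\mathcal A$ delivers the burst by time $T$. Doing so requires an admission, which proves the claim if $\Lambda\ge n/32$. So assume $\Lambda<n/32$.

When the burst is gone by time $T$, the packets of the stream behave exactly as they do on the instance that consists of the stream alone. On that instance, \OPT delivers every packet in its arrival slot. With probability at least $3/4$, algorithm $\mathcal A$ then never has more than $\Lambda+\rho+1\le3\Lambda$ pending packets, and it has at most $\Lambda$ at time $2T$.

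Both events hold with probability at least $1/4$. In that case, for large $\rho$, at least $T(\rho+1)-\Lambda-\lambda T\ge n/16$ packets of the stream are delivered on the fast channel. Each admission moves at most $3\Lambda$ of them, so there are $\Omega(n/\Lambda)$ admissions.
\end{proof}

\section{Analysis of \Balance}\label{app:balance}

Suppose $k\ge1$ packets transmit with probability $p=2^{-j}\le1/2$, and put $x=kp$. We use three elementary facts.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt,topsep=3pt]
\item If $x\le1/16$, the step is empty with probability at least $15/16$.
\item If $x\ge16$, it is a collision with probability at least $1-(1+2x)e^{-x}\ge15/16$.
\item Otherwise, it is a success with probability at least $x4^{-x}\ge\eta$, where $\eta=4^{-16}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:deliver}]
Consider one subchannel. Let $k_i$ and $j_i$ be the population and the index before step $i$. While $k_i\ge1$, define:
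$$d_i=|j_{i+1}-\log k_i|-|j_i-\log k_i|,\qquad Z_i=\frac2\eta\,\mathbf 1[\text{step $i$ is a success}]-d_i.$$
Put $Z_i=1$ once the subchannel has no packets. The variables $Z_i$ are bounded by a constant. By the three facts above, each has conditional expectation at least $7/8$, given the past. Azuma's inequality gives $\sum_{i\le y}Z_i\ge y/2$, except with probability $e^{-\Omega(y)}$.

Suppose $k_y\ge1$. The population only decreases, so $\log k_i$ changes by at most $\log n$ in total. Telescoping gives $\sum_{i\le y}d_i\ge-2\log n-1\ge-y/4$. The number of successes is therefore at least $ay$, where $a=\eta/8$. Thus, except with probability $e^{-\Omega(y)}$, the subchannel either empties or loses at least $ay$ packets.

Now consider all $\ell$ subchannels, and apply Chernoff bounds to their initial populations. If $k\le a\ell y/2$, each receives at most $ay$ packets, except with probability $e^{-\Omega(y)}$, and so all packets are gone. Otherwise each receives at least $ay/4$ packets, with the same exception, and so at least $a\ell y/4$ are gone. A union bound and a small enough choice of $\gamma$ finish the proof.
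\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
If all packets are delivered, we treat the remaining steps as empty. Let $J^+=\lceil\log(16k)\rceil$. A step with $j\ge J^+$ is nonempty with conditional probability at most $1/16$. By Azuma's inequality, except with probability $e^{-\Omega(y)}$, there are at most $y/8$ nonempty steps with $j\ge J^+$.

Each empty step with $j>J^+$ can be matched to a distinct earlier collision with $j\ge J^+$. Hence at most $y/4$ steps have $j>J^+$. The median therefore satisfies $2^{\hat\jmath}\le2^{J^+}\le32k$, which gives $\hN\le k$.

Now let $k\ge2y$, so that at least $k/2$ packets remain throughout. Put $J^-=\lfloor\log(k/32)\rfloor$. A step with $j\le J^-$ fails to be a collision with conditional probability at most $1/16$. Except with probability $e^{-\Omega(y)}$, there are at most $y/8$ such steps.

The number of collisions with $j<J^-$ is at most $\log n$ plus the number of empty steps with $j\le J^-$. Hence at most $y/4+\log n<y/2$ steps have $j<J^-$. This gives $2^{\hat\jmath}\ge2^{J^-}\ge k/64$, that is, $k\le2^{11}\hN$.
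\end{proof}

\end{document}
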